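# Short Convergence Proofs for Discretized Programs with Distributionally Robust Second Order Dominance Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guo, Xu and Zhang approximate a program with distributionally robust second order dominance constraints by restricting a moment ambiguity set to the first $N$ points of a dense sequence. For a feasible problem with continuous data, compact decision and support sets, a Slater condition on the moments and a Lipschitz condition in the decision variable, they prove convergence of the feasible sets, optimal values and optimal solutions. We derive this theorem from one separation in a finite dimensional space and the finite intersection property of compact sets. The proof uses no metric or topology on probability measures, and it does not need the Lipschitz condition. We also give a short, independent proof of their companion theorem that, under the same compactness, continuity, Slater and density conditions, the ambiguity sets converge under the Kantorovich metric.

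**Key words.** Second order dominance, moment ambiguity set, discretization, separation, stability analysis

## 1 Introduction

We study the distributionally robust program

$$\begin{array}{ll}\min\limits_{x\in X} & f(x)\\ \text{s.t.} & \mathbb{E}_P[H(x,t,\xi)]\le\tau,\quad \forall t\in T,\ \forall P\in\mathcal P,\end{array}\tag{1.1}$$

where

$$H(x,t,\xi):=(t-G(x,\xi))_+-(t-Y(\xi))_+,\qquad \mathcal P:=\{P\in\mathscr P:\mathbb E_P[\varphi(\xi)]\le 0\}.$$

The following setting is in force throughout. The sets $X\subset\mathbb R^n$ and $\Xi\subset\mathbb R^m$ are nonempty and compact, $T\subset\mathbb R$ is nonempty, $\tau\in\mathbb R$, and $\mathscr P$ is the set of Borel probability measures on $\Xi$. The functions $f:X\to\mathbb R$, $G:X\times\Xi\to\mathbb R$, $Y:\Xi\to\mathbb R$ and $\varphi:\Xi\to\mathbb R^l$ are continuous. For $T=\mathbb R$ and $\tau=0$, the constraint asks that $G(x,\xi)$ dominate $Y(\xi)$ in second order under every $P\in\mathcal P$. Robust dominance constraints go back to Dentcheva and Ruszczyński [1].

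To make (1.1) computable, Guo, Xu and Zhang [3] take a sequence $\{\xi^i\}_{i\ge1}\subset\Xi$, set

$$\Xi^N:=\{\xi^1,\dots,\xi^N\},\qquad \mathcal P_N:=\{P\in\mathcal P:P(\Xi^N)=1\},$$

and solve

$$\begin{array}{ll}\min\limits_{x\in X} & f(x)\\ \text{s.t.} & \mathbb{E}_P[H(x,t,\xi)]\le\tau,\quad \forall t\in T,\ \forall P\in\mathcal P_N.\end{array}\tag{1.2}$$

Their main stability result [3, Theorem 3.2] says that the feasible set, optimal value and optimal solutions of (1.2) converge to those of (1.1). It assumes that (1.1) is feasible, the sequence is dense, the moment system has a Slater point, and $G$ is Lipschitz in $x$ uniformly in $\xi$. The proof has five stages:

1. convergence of $\mathcal P_N$ to $\mathcal P$ under the Kantorovich metric [3, Theorem 2.2];
2. transfer of this convergence to a pseudo-metric defined by $H$ [3, Corollary 2.1];
3. uniform convergence of the worst-case constraint functions [3, Proposition 3.1(i)];
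4. Lipschitz continuity of their limit, using weak compactness of $\mathcal P$ [3, Proposition 3.1(ii)];
5. a quoted lemma on perturbed inequality systems, followed by a subsequence argument.

Later work quantifies this approach under further assumptions. Liu, Pichler and Xu [6] prove a Hoffman lemma for moment problems and obtain a rate in stage 1 when $\varphi$ is Lipschitz; see the restatement in [5, Theorem 2]. Liu, Yuan and Zhang [7] treat equality and inequality moments, again by a Hoffman bound. For dominance constraints over a Wasserstein ball, Mei, Liu and Chen [8, Theorem 1] pass from a Kantorovich estimate to uniform convergence, and then use an error bound and epi-convergence.

Our purpose is to show that the stability theorem needs no comparison of $\mathcal P_N$ with $\mathcal P$ in any distance. The contributions are as follows.

- We prove [3, Theorem 3.2] in full, without its Lipschitz assumption (Theorem 3.1). The entire argument consists of Lemma 2.1 and the proof in Section 3. It bypasses stages 1–4 and the quoted lemma of stage 5. We know of no earlier proof of the theorem that does so.
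- We prove [3, Theorem 2.2] with one finite cover and two inequalities (Theorem 2.1). The argument needs no weak convergence, duality or Hoffman bound, and it is independent of the first proof.

The ingredients are classical, and we claim only the shorter route. The separation in Lemma 2.1 is the one behind theorems of the alternative [2] and duality for moment problems [4, 12]. The work closest to that lemma is by Xu, Liu and Sun [14], who discretize the Lagrange dual of a moment problem and relate this to discretizing the ambiguity set. Compactness arguments for nested relaxations are standard in semi-infinite programming; see [9, 13] for discretization in that field. The proof of Theorem 2.1 keeps the idea of [3] of mixing with a Slater measure and then moving mass to the grid. Mixing with a Slater point is also the device behind Robinson's error bound [10].

We use the following notation. Inequalities between vectors, including strict ones, are componentwise, $\|\cdot\|$ is the Euclidean norm, and $(t)_+:=\max\{t,0\}$. For subsets of $\mathbb R^n$, put $d(x,B):=\inf_{y\in B}\|x-y\|$, $\mathbb D(A,B):=\sup_{x\in A}d(x,B)$ and $\mathbb H(A,B):=\max\{\mathbb D(A,B),\mathbb D(B,A)\}$.

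## 2 Discrete approximation of the ambiguity set

This section relates $\mathcal P_N$ to $\mathcal P$ in two ways, of which only the first is used in Section 3. By definition, $\mathcal P_N\subset\mathcal P_{N+1}\subset\mathcal P$. We work under the two conditions of [3, Theorem 2.2].

**Assumption 2.1** *(a) Some $P_0\in\mathscr P$ satisfies $\mathbb E_{P_0}[\varphi(\xi)]<0$. (b) The sequence $\{\xi^i\}_{i\ge1}$ is dense in $\Xi$.*

### 2.1 Expectation inequalities

We need the finite dimensional separation theorem [11, Theorem 11.3]: if $C,O\subset\mathbb R^k$ are nonempty, convex and disjoint, then there is $w\neq0$ such that $w^Tc\ge w^Tu$ for all $c\in C$ and $u\in O$. It turns an inequality between expectations into a pointwise inequality, which extends from a dense set by continuity.

**Lemma 2.1** *Let Assumption 2.1 hold and let $h:\Xi\to\mathbb R$ be continuous. If $\mathbb E_Q[h]\le0$ for every $Q\in\bigcup_N\mathcal P_N$, then $\mathbb E_P[h]\le 0$ for every $P\in\mathcal P$.*

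**Proof.** Let $C\subset\mathbb R^{1+l}$ be the convex hull of the points $(-h(\xi^i),\varphi(\xi^i))$, $i\ge1$. Each point of $C$ equals $(-\mathbb E_Q[h],\mathbb E_Q[\varphi])$ for a probability measure $Q$ on some $\Xi^N$. If all its coordinates were negative, we would have $Q\in\mathcal P_N$ and $\mathbb E_Q[h]>0$, contrary to the hypothesis. Thus $C$ is disjoint from $\{u:u<0\}$.

By separation, there is $w=(\mu,\lambda)\ne0$ with $w^Tc\ge w^Tu$ for all $c\in C$ and $u<0$. Sending any one coordinate of $u$ to $-\infty$ shows that $w\ge0$. Sending $u$ to $0$ shows that $w^Tc\ge0$ on $C$. Hence

$$\mu h(\xi)\le\lambda^T\varphi(\xi)\tag{2.3}$$

at every $\xi^i$. By density and continuity, (2.3) holds on all of $\Xi$.

If $\mu=0$, then $\lambda\neq0$, and integrating (2.3) against $P_0$ gives $0\le\lambda^T\mathbb E_{P_0}[\varphi]<0$. Therefore $\mu>0$. Integrating (2.3) against any $P\in\mathcal P$ now gives $\mu\,\mathbb E_P[h]\le\lambda^T\mathbb E_P[\varphi]\le0$. ■

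### 2.2 Convergence under the Kantorovich metric

The Kantorovich metric is $d_K(P,Q):=\sup_h(\mathbb E_P[h]-\mathbb E_Q[h])$, where $h$ ranges over the 1-Lipschitz functions on $\Xi$. Since $\mathcal P_N\subset\mathcal P$, the associated Hausdorff distance is

$$\mathbb H_K(\mathcal P,\mathcal P_N)=\sup_{P\in\mathcal P}\inf_{Q\in\mathcal P_N}d_K(P,Q).$$

**Theorem 2.1** ([3, Theorem 2.2]) *Under Assumption 2.1, $\mathcal P_N$ is nonempty for all large $N$, and $\mathbb H_K(\mathcal P,\mathcal P_N)\to0$ as $N\to\infty$.*

The proof in [3] fixes $P$, takes a weak limit in $N$, and then takes a limit in the mixing weight. Uniformity in $P$ requires a further argument. Here the grid is chosen before $P$, so that the error in the moments is covered by the slack that mixing provides.

**Proof of Theorem 2.1.** Let $s:=-\mathbb E_{P_0}[\varphi]>0$, let $D$ be the diameter of $\Xi$, and fix $\epsilon\in(0,1)$. By density and continuity, the relatively open sets

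$$V_i:=\{\xi\in\Xi:\ \|\xi^i-\xi\|<\epsilon,\ \ \varphi(\xi^i)<\varphi(\xi)+\epsilon s\},\qquad i\ge1,$$

cover $\Xi$. By compactness, $V_1,\dots,V_M$ cover $\Xi$ for some $M$. Define a Borel map $r:\Xi\to\Xi^M$ by $r(\xi):=\xi^i$, where $i$ is the least index with $\xi\in V_i$.

Given $P\in\mathcal P$, let $Q$ be the distribution of $r$ under $R:=(1-\epsilon)P+\epsilon P_0$. Then

$$\mathbb E_Q[\varphi]\le\mathbb E_R[\varphi]+\epsilon s=(1-\epsilon)\mathbb E_P[\varphi]\le0,\tag{2.4}$$

so $Q\in\mathcal P_M$. For every 1-Lipschitz $h$,

$$\mathbb E_P[h]-\mathbb E_Q[h]=\epsilon\big(\mathbb E_P[h]-\mathbb E_{P_0}[h]\big)+\mathbb E_R[h-h\circ r]\le\epsilon D+\epsilon.\tag{2.5}$$

Since $M$ does not depend on $P$, we have $\mathbb H_K(\mathcal P,\mathcal P_N)\le(D+1)\epsilon$ for all $N\ge M$. ■

**Remark 2.1** For Lipschitz $\varphi$, the same two inequalities give a linear rate of the kind obtained in [6]. Suppose that $\varphi_j$ has Lipschitz constant $L_j$, and put $\kappa:=\max_jL_j/s_j$ and $\beta_N:=\max_{\xi\in\Xi}\min_{i\le N}\|\xi-\xi^i\|$. When $\kappa\beta_N\le1$, take $\epsilon:=\kappa\beta_N$ and let $r(\xi)$ be the nearest point of $\Xi^N$ with least index. Then (2.4) still holds, and the last expectation in (2.5) is at most $\beta_N$. Hence $\mathbb H_K(\mathcal P,\mathcal P_N)\le(1+\kappa D)\beta_N$.

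## 3 Stability analysis

We now turn to the main theorem. Write $\mathcal F$, $\vartheta$ and $S$ for the feasible set, optimal value and solution set of (1.1), and $\mathcal F_N$, $\vartheta_N$ and $S_N$ for those of (1.2). If $\mathcal P_N$ is empty, then $\mathcal F_N=X$.

**Theorem 3.1 (Stability of program (1.2))** *Let Assumption 2.1 hold and let $\mathcal F$ be nonempty. Then $S$ and all $S_N$ are nonempty, and*

*(i) $\lim_{N\to\infty}\mathbb H(\mathcal F_N,\mathcal F)=0$;*

*(ii) $\lim_{N\to\infty}\vartheta_N=\vartheta$;*

*(iii) $\lim_{N\to\infty}\mathbb D(S_N,S)=0$.*

These are the three conclusions of [3, Theorem 3.2]. The Lipschitz condition [3, Assumption 2.1], convexity of $X$, compactness of $T$ and positivity of $\tau$ are not required.

**Proof of Theorem 3.1.** For $P\in\mathcal P_N$, the expectation $\mathbb E_P[H(x,t,\xi)]$ is a finite sum of continuous functions of $x$. Hence $\mathcal F_N$ is closed in $X$, and so it is compact. Moreover, $\mathcal F\subset\mathcal F_{N+1}\subset\mathcal F_N$. If $x$ lies in every $\mathcal F_N$, then Lemma 2.1, applied to $h=H(x,t,\cdot)-\tau$ for each $t\in T$, gives $x\in\mathcal F$. Thus

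$$\mathcal F=\bigcap_{N\ge1}\mathcal F_N.\tag{3.6}$$

In particular, $\mathcal F$ and all $\mathcal F_N$ are nonempty and compact. So $S$ and $S_N$ are nonempty, and $\vartheta_N\le\vartheta$.

Let $U\supset\mathcal F$ be open in $X$. The compact sets $\mathcal F_N\setminus U$ decrease, and by (3.6) their intersection is empty. Therefore

$$\mathcal F_N\subset U\quad\text{for all large }N.\tag{3.7}$$

Fix $\epsilon>0$. Each assertion follows from one choice of $U$ in (3.7).

Part (i). Take $U=\{x\in X:d(x,\mathcal F)<\epsilon\}$. Since $\mathcal F\subset\mathcal F_N$, we get $\mathbb H(\mathcal F_N,\mathcal F)\le\epsilon$ for large $N$.

Part (ii). Take $U=\{x\in X:f(x)>\vartheta-\epsilon\}$. Then $\vartheta-\epsilon\le\vartheta_N\le\vartheta$ for large $N$.

Part (iii). Take $U=\{x\in X:f(x)>\vartheta\ \text{ or }\ d(x,S)<\epsilon\}$. This set contains $\mathcal F$, because a point of $\mathcal F$ with $f(x)\le\vartheta$ lies in $S$. Every $x\in S_N$ has $f(x)=\vartheta_N\le\vartheta$, so for large $N$ it must satisfy $d(x,S)<\epsilon$. ■

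**Remark 3.1** In Lemma 2.1 and Theorem 3.1, compactness of $\Xi$ serves only to make the expectations exist. Let $\Xi$ be any nonempty closed set, possibly unbounded, and include integrability of $\varphi$ in the definition of $\mathcal P$ and in Assumption 2.1(a). If each $H(x,t,\cdot)$ is integrable under every $P\in\mathcal P$, then Theorem 3.1 holds with the same proof. We make no such claim for Theorem 2.1.
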